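\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sfr}{\mathsf{r}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Cov}{Cov}

\title{Denoising Diffusions with Bayes' Rule:\\
A Short Proof of the Multi-Scale Expansion Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

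\begin{abstract}
How much can one denoising step amplify an error? Must one differentiate the
score to find out? Liang, Dharmakeerthi and Koriyama bounded the amplification,
in the Wasserstein metric, by an integrated tail of the posterior covariance.
They assume that the noised log-density has bounded curvature, and they expand
a transportation cost to second order. We give a shorter proof that works with
finite increments. Moving the observation tilts the posterior exponentially.
Once the tilt is centered, its normalizing constant is at least one and can be
dropped. What remains is the posterior covariance, plus an error controlled by
the Gaussian noise alone. The complete argument takes about a page and rests on
Bayes' rule and Jensen's inequality. It recovers the theorem with the same
constants, removes the curvature assumption, and gives an error term at finite
stepsize that is uniform over initial measures.
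\end{abstract}

\section{Introduction}

Diffusion models generate samples by undoing, one small step at a time, a
process that turns data into noise \citep{ho2020,song2021}. Let $\mu_t$ be the
law at time $t$ of an Ornstein--Uhlenbeck process with temperature $\beta^{-1}$,
started from the data distribution $\mu$. The deterministic denoising step of
size $\eta$ is
\begin{equation}\label{eq:b}
  \bb(x) := x+\eta\big(x+\beta^{-1}\nabla\log p_{\mu_t}(x)\big).
\end{equation}
This map is built for $\mu_t$, but a sampler applies it to an approximation
$\nu\ne\mu_t$. The resulting change in the error is measured by the expansion
rate
\begin{equation}\label{eq:R}
  R_\eta(\nu) := \frac1\eta\,
  \frac{W_2^2(\bb_\#\mu_t,\bb_\#\nu)-W_2^2(\mu_t,\nu)}{W_2^2(\mu_t,\nu)}.
\end{equation}
The main theorem of \citet[Theorem~4]{ldk2026} bounds this rate, for small
steps and small perturbations, without log-concavity. In their bound, regions
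of positive curvature count in proportion to their probability. The purpose of
this paper is to prove that theorem more simply.

\paragraph{The Original Argument: Curvature and Second Variation.}
The original proof couples $\mu_t$ and $\nu$ optimally and regards the cost of
the denoised coupling as a function of the size of the perturbation. It
differentiates this function twice. The Taylor remainder contains third
derivatives of $\log p_{\mu_t}$, and is handled by appeal to boundedness of the
derivatives of $\bb$. A Hessian--covariance identity then gives the operator
norm of $\nabla\bb$, and the resulting integral is split into a good and a bad
region. Integrability on the bad region comes from a further identity, proved
by integration by parts.

\paragraph{A Shorter Argument: Tilting and Centering.}
Write the rescaled observation as signal plus noise, $Y=S+Z$. Up to a linear
term, the score of $Y$ is the posterior mean $m(y)=\E[S\mid Y=y]$. With
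$V=S-m(y)$, Bayes' rule gives its increments exactly:
\[
  m(y+u)-m(y)=
  \frac{\E[Ve^{\langle u,V\rangle}\mid Y=y]}{\E[e^{\langle u,V\rangle}\mid Y=y]}.
\]
Since $V$ is centered, the denominator is at least one, and the numerator is
the posterior covariance applied to $u$, up to a quadratic error. That error
needs no assumption on $\mu$, because the residual in estimating the signal is
minus the residual in estimating the Gaussian noise.

We keep two ideas from the original proof: pushing the optimal coupling through
$\bb$, and truncating the covariance at a threshold. The identity above
replaces the rest, namely the second variation and its third-derivative
remainder, the Hessian--covariance identity, the spectral computation for
$\nabla\bb$, and the integration by parts. The outcome is an explicit
inequality, \eqref{eq:finite} below, from which the original limit statement
can be read off.

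\subsection{Preliminaries and Notations}

\paragraph{Notation}
We write $\cP_2$ for the probability measures on $\R^d$ with finite second
moment, and $\cP_2^r$ for those $\nu\in\cP_2$ with a Lebesgue density $p_\nu$.
The Euclidean and operator norms are $\|\cdot\|$ and $\|\cdot\|_\op$, the
standard Gaussian density is $\phi$, and $x_+=\max\{x,0\}$. The squared
Wasserstein distance $W_2^2$ is the infimum of $\E\|X-X'\|^2$ over couplings
$(X,X')$ of the two measures.

Fix $\mu\in\cP_2$, $\beta>0$ and $t>0$. The Ornstein--Uhlenbeck process solves
$dX_t=-X_t\,dt+\sqrt{2\beta^{-1}}\,dB_t$ with $X_0\sim\mu$. Put
\[
  \sfs:=\sqrt{\beta^{-1}(1-e^{-2t})},\qquad
  \sfr:=\frac{e^{-t}}{\sfs},\qquad
  a:=\frac{1}{\beta\sfs^2}=\frac1{1-e^{-2t}}\ge1 .
\]
Thus $\sfs$ is the noise level and $\sfr$ the signal-to-noise ratio. The
measure $\mu_t$ is the law of $\sfs Y$, where
\[
  Y:=S+Z,\qquad S:=\sfr X_0,\qquad Z\sim\cN(0,I_d)\text{ independent of }X_0 .
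\]
Since $\mu_t\in\cP_2^r$, every $\nu\in\cP_2$ admits a $\mu_t$-a.e.\ unique map
$\bt^\nu$ with $\bt^\nu_\#\mu_t=\nu$ and
$W_2^2(\mu_t,\nu)=\int\|\bt^\nu(x)-x\|^2\,d\mu_t(x)$ \citep{brenier1991}. This
fact is needed to state the theorem. Our error terms involve the finite
constant
\[
  K_d:=\E\,e^{8\|Z\|}.
\]

\subsection{Related Work}

The closest work is \citet{ldk2026}, to whom the multi-scale complexity, the
perturbation class and the limit bound \eqref{eq:limit} are due. Theirs is the
only earlier proof of that bound known to us. Other Wasserstein analyses treat
a whole sampler, including its discretization and score errors, under
conditions such as log-concavity \citep{gao2024}, weak log-concavity
\citep{gentiloni2025}, or a one-sided Lipschitz score \citep{koike2026}. Our
subject is a single step with the exact score.

The ingredients of our argument are familiar in estimation theory. The relation
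between score and posterior mean is Tweedie's formula \citep{robbins1956}. That
the Jacobian of the posterior mean is the posterior covariance goes back to
\citet{hatsell1971}; see also \citet{dytso2021}.
Proposition~\ref{prop:increment} is a finite-increment bound in the same
spirit. \citet[Eq.~(27) and Proposition~5]{guo2011} bound the moments of the
estimation error, uniformly over priors, by expressing it through the noise,
and Proposition~\ref{prop:moment} is their argument applied to an exponential
moment. For diffusion models, \citet[Lemma~12]{chen2023} prove a related
sub-exponential bound on the Hessian, which they combine with a change of
measure to control increments of the score.

Viewing Gaussian posteriors as exponential tilts is standard, and underlies
stochastic localization \citep{eldan2013}. \citet{gupta2022,gupta2023} use such
reweighting to study shifted scores of arbitrary smoothed distributions in
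location estimation. \citet[Appendix~E]{wainwright2025} uses it for the
Wasserstein stability of a strongly log-concave backward kernel. Finally, the
truncation step is the elementary inequality behind the variational formula for
conditional value-at-risk \citep{rockafellar2000}. Our contribution is to
observe that the centered tilt, evaluated along the transport coupling,
suffices for the multi-scale bound. Every estimate that we use is proved in
Appendix~\ref{sec:proofs}.

\section{Tilting and Localization: Increments of the Denoiser}
\label{sec:tilt}

\subsection{Posterior Mean: Score and Centered Tilt}

The observation $Y$ has the positive density $q(y)=\E\,\phi(y-S)$. For every
$y\in\R^d$, Bayes' rule defines the posterior expectation
\begin{equation}\label{eq:bayes}
  \E_y[g(S)]:=\frac{\E[g(S)\,\phi(y-S)]}{q(y)} .
\end{equation}
It is finite whenever $g$ grows at most exponentially, since
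$g(\cdot)\phi(y-\cdot)$ is then bounded.

\begin{definition}[Denoiser, Localization and Envelope]
Let $m(y):=\E_y[S]$. Writing $V:=S-m(y)$ for the residual at $y$, set
\[
  L(y):=\big\|\E_y[VV^\top]\big\|_\op=\big\|\Cov[S\mid Y=y]\big\|_\op,
  \qquad G(y):=\E_y\,e^{2\|V\|}.
\]
\end{definition}

Here $L$ is the localization function of \citet{ldk2026}. Note that $G\ge1$
and $L(y)\le\E_y\|V\|^2\le G(y)$.

All derivatives of $\phi$ are bounded, so $q$ is smooth and may be
differentiated under the expectation. From $\nabla\phi(z)=-z\phi(z)$ we get
$\nabla\log q(y)=m(y)-y$. Since $p_{\mu_t}(\sfs y)=\sfs^{-d}q(y)$, the
denoising step \eqref{eq:b} becomes
\begin{equation}\label{eq:rescaled}
  \sfs^{-1}\bb(\sfs y)=y+\eta\big((1-a)\,y+a\,m(y)\big).
\end{equation}
It is therefore enough to control the increments of $m$.

\begin{proposition}[Increments and Localization]\label{prop:increment}
For all $y,u\in\R^d$ with $\|u\|\le1$,
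\[
  \|m(y+u)-m(y)\|\le L(y)\,\|u\|+G(y)\,\|u\|^2 .
\]
\end{proposition}

\subsection{Posterior Residual: A Universal Moment Bound}

Both coefficients in Proposition~\ref{prop:increment} are evaluated at the
unperturbed point $y$. We will thus average them only under the law of $Y$,
where the envelope has a bound that does not involve $\mu$.

\begin{proposition}[Residual and Noise]\label{prop:moment}
$\E\,G(Y)\le\E\,G(Y)^2\le K_d$.
\end{proposition}

\section{Beyond Bounded Curvature: The Multi-Scale Bound}
\label{sec:main}

\subsection{Backward Expansion: Finite Steps and the Limit}

We recall two objects from \citet[Definitions~5 and~6]{ldk2026}.

\begin{definition}[Multi-Scale Complexity and Perturbation Class]
For $\delta\in[0,1]$, let
\begin{equation}\label{eq:h}
  h_\mu(\delta,\sfr):=\int_{1-\delta}^\infty\mathbb P\big(L(Y)>z\big)\,dz
  =\E\big(L(Y)-1+\delta\big)_+ .
\end{equation}
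For $M\in[1,\infty]$, let $\cM(\mu_t,M)$ be the set of
$\nu\in\cP_2^r\setminus\{\mu_t\}$ such that
\[
  \|\bt^\nu(x)-x\|^2\le M\,W_2^2(\mu_t,\nu)\quad\text{for $\mu_t$-a.e.\ }x .
\]
\end{definition}

The equality in \eqref{eq:h} is Tonelli's theorem. The parameter $M$ limits
how strongly a perturbation can concentrate on a rare region.

\begin{theorem}[Backward Expansion: Arbitrary Initial Measure]\label{thm:main}
Let $\mu\in\cP_2$, $\beta,t>0$, $\delta\in[0,1]$ and $M\in[1,\infty]$. With the
convention $\infty\cdot0=0$,
\begin{equation}\label{eq:limit}
  \limsup_{\eta\to0}\
  \limsup_{\nu\in\cM(\mu_t,M):\ \nu\overset{W_2}{\to}\mu_t} R_\eta(\nu)
  \le 2-\frac{2}{1-e^{-2t}}\big[\delta-M\,h_\mu(\delta,\sfr)\big].
\end{equation}
More precisely, let $M<\infty$. For every $\eta>0$ and every
$\nu\in\cM(\mu_t,M)$ with $\rho:=\sqrt M\,W_2(\mu_t,\nu)/\sfs\le1$,
\begin{equation}\label{eq:finite}
  R_\eta(\nu)\le 2-2a\big[\delta-M\,h_\mu(\delta,\sfr)\big]
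  +MK_d\big(2a\rho+9a^2\eta\big).
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:limit} is Theorem~4 of \citet{ldk2026}, without their
hypothesis that $\nabla^2\log p_{\mu_t}$ has bounded eigenvalues. For finite
$M$, inequality \eqref{eq:finite} also shows that the two limits may be taken
in either order, or jointly. The constant $K_d$ grows quickly with the
dimension. We have not optimized it, as it disappears from \eqref{eq:limit}.
\end{remark}

\subsection{Diffuse-then-Denoise: The Net Rate}

As in the original paper, one step of forward diffusion cancels the leading
constant $2$.

\begin{corollary}[Net Rate]\label{cor:net}
Let $0<\eta\le t$ and $\nu_{t-\eta}\in\cP_2$. Let $\nu_t$ be obtained from
$\nu_{t-\eta}$ by running the Ornstein--Uhlenbeck process for time $\eta$. If
$\nu=\nu_t$ satisfies the conditions of \eqref{eq:finite}, then
\[
  \frac{W_2^2(\bb_\#\mu_t,\bb_\#\nu_t)}{W_2^2(\mu_{t-\eta},\nu_{t-\eta})}
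  \le\exp\Big(-2a\eta\big[\delta-M\,h_\mu(\delta,\sfr)\big]
  +\eta MK_d\big(2a\rho+9a^2\eta\big)\Big).
\]
\end{corollary}

In particular, if $M\,h_\mu(\delta,\sfr)<\delta$ for some $\delta$, the combined
step brings the two measures closer whenever $\rho$ and $\eta$ are small
enough.

\section{Examples}

\subsection{Warm-Up: A Case of Equality}

\begin{example}[Gaussian]
Let $\mu=\cN(0,\sigma^2I_d)$ and $\kappa=\sigma^2\sfr^2/(1+\sigma^2\sfr^2)$.
Then $m(y)=\kappa y$ and $L\equiv\kappa$, so $h_\mu(\delta,\sfr)=0$ at
$\delta=1-\kappa$. By \eqref{eq:rescaled}, $\bb$ is the dilation by
$1+\eta(1-a\delta)$. Hence $R_\eta(\nu)=2-2a\delta+\eta(1-a\delta)^2$ for every
$\nu$, and \eqref{eq:limit} is an equality. This is the extremal case found in
\citet[Corollary~1]{ldk2026}.
\end{example}

\subsection{Unbounded Curvature}

\begin{example}[Two Crossing Lines]
Unequal covariances can spoil the smoothness of a Gaussian mixture; compare
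\citet[Section~5.2]{he2025}. For a simple instance in $\R^2$, take
$\mu=\frac12\cN(0,e_1e_1^\top)+\frac12\cN(0,e_2e_2^\top)$ and put
$\kappa=\sfr^2/(1+\sfr^2)$. At $y=(z,z)$ the two components have equal
posterior probability, and their posterior means are $\kappa ze_1$ and
$\kappa ze_2$. The law of total covariance gives
\[
  \Cov[S\mid Y=(z,z)]\succeq\tfrac14\kappa^2z^2\,(e_1-e_2)(e_1-e_2)^\top .
\]
By the Hatsell--Nolte identity,
$\nabla^2\log p_{\mu_t}(\sfs y)=\sfs^{-2}(\Cov[S\mid Y=y]-I_2)$. The curvature
is therefore unbounded at every time $t>0$. This measure never meets the
original hypothesis, while Theorem~\ref{thm:main} covers it at all times.
\end{example}

\appendix

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:proof-tilt} establishes the two posterior estimates, and
Section~\ref{sec:proof-main} applies them along the optimal coupling.

\subsection{Proofs for Section~\ref{sec:tilt}}\label{sec:proof-tilt}

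\begin{proof}[Proof of Proposition~\ref{prop:increment}]
As a function of $S$, the ratio $\phi(y+u-S)/\phi(y-S)$ is a constant multiple
of $e^{\langle u,V\rangle}$. Hence \eqref{eq:bayes} gives
\[
  m(y+u)-m(y)=\frac{\E_y[Ve^{\langle u,V\rangle}]}{\E_y[e^{\langle u,V\rangle}]}.
\]
Since $\E_yV=0$, the denominator is at least $1$ by Jensen's inequality. For
$\|u\|\le1$, the exponential series gives
$e^{\langle u,V\rangle}=1+\langle u,V\rangle+\theta$ with
$|\theta|\le\|u\|^2e^{\|V\|}$. The numerator therefore equals
$\E_y[VV^\top]\,u+\E_y[\theta V]$. As $\|V\|\le e^{\|V\|}$, its norm is at most
$L(y)\|u\|+G(y)\|u\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
The first inequality holds because $G\ge1$. From $S=Y-Z$ we have
$S-m(Y)=\E[Z\mid Y]-Z$, and so
\[
  \E\,G(Y)^2\le\E\,e^{4\|S-m(Y)\|}
  \le\tfrac12\,\E\,e^{8\|Z\|}+\tfrac12\,\E\,e^{8\|\E[Z\mid Y]\|}\le K_d .
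\]
The outer steps are conditional Jensen inequalities. The middle step uses the
triangle inequality and $vw\le(v^2+w^2)/2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}\label{sec:proof-main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\nu\in\cM(\mu_t,M)$, set
\[
  U:=\sfs^{-1}\bt^\nu(\sfs Y)-Y,\qquad
  \Delta:=m(Y+U)-m(Y),\qquad
  A:=(1-a)U+a\Delta,
\]
and $\epsilon^2:=\E\|U\|^2=W_2^2(\mu_t,\nu)/\sfs^2$. The vectors $\bb(\sfs Y)$
and $\bb(\sfs(Y+U))$ have laws $\bb_\#\mu_t$ and $\bb_\#\nu$. By
\eqref{eq:rescaled} they differ by $\sfs(U+\eta A)$, so
$W_2^2(\bb_\#\mu_t,\bb_\#\nu)\le\sfs^2\,\E\|U+\eta A\|^2$. Expanding the square,
\begin{equation}\label{eq:square}
  R_\eta(\nu)\le 2-2a+2a\,\frac{\E\langle U,\Delta\rangle}{\epsilon^2}
  +\eta\,\frac{\E\|A\|^2}{\epsilon^2}.
\end{equation}

Let $M<\infty$ and $\rho=\sqrt M\,\epsilon\le1$, and abbreviate $L=L(Y)$,
$G=G(Y)$. Almost surely $\|U\|\le\rho$, so Proposition~\ref{prop:increment}
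gives $\|\Delta\|\le(L+\rho G)\|U\|$. Consequently
\[
  \langle U,\Delta\rangle\le(1-\delta)\|U\|^2
  +\rho^2\big[(L-1+\delta)_++\rho G\big],
  \qquad \|A\|\le3a\rho\,G,
\]
where the second bound uses $a\ge1$ and $\max\{1,L\}\le G$. Take expectations,
using \eqref{eq:h}, Proposition~\ref{prop:moment} and $\rho^2=M\epsilon^2$:
\[
  \frac{\E\langle U,\Delta\rangle}{\epsilon^2}
  \le1-\delta+M\,h_\mu(\delta,\sfr)+MK_d\,\rho,
  \qquad
  \frac{\E\|A\|^2}{\epsilon^2}\le9a^2MK_d .
\]
Substituting into \eqref{eq:square} proves \eqref{eq:finite}. Letting
$\rho\to0$ and then $\eta\to0$ proves \eqref{eq:limit}.

At the endpoint $M=\infty$ there is nothing to prove unless
$h_\mu(\delta,\sfr)=0$. In that case $L(y)\le1-\delta$ for Lebesgue-almost
every $y$, because $q>0$. The map $m(y)=y+\nabla\log q(y)$ is smooth, and
letting $u\to0$ in Proposition~\ref{prop:increment} gives
$\|\nabla m(y)\|_\op\le L(y)$. By continuity $\|\nabla m\|_\op\le1-\delta$
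everywhere, so $\|\Delta\|\le(1-\delta)\|U\|$ and $\|A\|\le2a\|U\|$. Now
\eqref{eq:square} gives $R_\eta(\nu)\le2-2a\delta+4a^2\eta$ for every $\nu$, and
\eqref{eq:limit} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
Start two Ornstein--Uhlenbeck processes from an optimal coupling of
$\mu_{t-\eta}$ and $\nu_{t-\eta}$, and drive them with the same Brownian motion.
Over time $\eta$ their difference is multiplied by $e^{-\eta}$, so
$W_2^2(\mu_t,\nu_t)\le e^{-2\eta}W_2^2(\mu_{t-\eta},\nu_{t-\eta})$. The ratio in
the corollary is thus at most
$e^{-2\eta}(1+\eta R_\eta(\nu_t))\le e^{\eta(R_\eta(\nu_t)-2)}$. Apply
\eqref{eq:finite}.
\end{proof}

\end{document}
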